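# Linear versus Nonlinear Recurrence in Wide Reservoirs with Binary Inputs: Two Layers Suffice and One Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reservoir with a linear recurrence and coordinate-wise nonlinear features can be tuned from a deterministic kernel, without rollouts. We determine how much is lost, relative to the standard echo state network (ESN), by moving the nonlinearity out of the recurrent loop. The setting is that of non-leaky Gaussian reservoirs at infinite width, driven by independent uniform binary inputs, and cost is the squared norm of the readout. Consider an ESN with any activation of polynomial growth and any gain, input scale and bias, whether ordered or chaotic. Whatever it computes at cost $B$, two stacked linear reservoirs with biased tanh features compute to any fixed accuracy at cost $B^{O(1)}$, with an absolute exponent. With one linear reservoir the worst-case cost is $B^{(1+o(1))\log_2\ln B}$, and we prove matching upper and lower bounds. Conversely, some tasks of cost $B$ for two linear layers cost $B^{\Omega(\ln B)}$ for every ESN. For bounded finite-memory tasks and ridge parameters bounded below, the same laws govern the training length on a single trajectory. The proofs reduce every ESN kernel to a branching process with one time scale.

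## I. Introduction

An ESN applies a nonlinearity to its state at every time step and trains only a linear readout [2]. Several recent architectures keep the recurrence linear and apply the nonlinearity afterwards [3]–[5]. Malacarne, Ceni, and Gallicchio [1] derived the large-width kernel of such a reservoir and used it to select hyperparameters without running any candidate. On their ten synthetic tasks it scored better on average than a tuned ESN, although the ESN won on some tasks, including a delayed nonlinear transformation. They left nonlinear recurrences and stacked layers open.

A selector of this kind searches only among linear recurrences, so its value depends on what the search leaves out. We ask whether some ESN can learn efficiently a task that no linear recurrence can.

The difficulty is uniformity. The competing ESN may be tuned to the task, its activation is arbitrary, and near the edge of chaos its memory is arbitrarily long. Contraction estimates give no uniform control. We instead describe the large eigenvalues of all ESN kernels at once.

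The contributions are the following. They concern non-leaky Gaussian reservoirs at infinite width with independent uniform binary inputs.

1. We prove a memory–nonlinearity trade-off for every ESN. A single time scale limits how far back its features reach and how tightly their lags can cluster (Theorem 1).
2. We show that two linear layers simulate every ESN with polynomial overhead in readout norm. One layer does so with exponent $\log_2\ln B+O(1)$ (Theorem 2).
3. We show that the one-layer exponent is optimal to leading order, and that two linear layers can beat every ESN by a superpolynomial factor (Theorem 3).
4. We transfer these results to ridge regression on one trajectory. For bounded finite-memory tasks, zero-rollout selection among $O(\ln^2T)$ two-layer kernels, given polynomially more data, matches every ESN trained on $T$ steps with a ridge bounded below (Corollary 1).

Appendices A–D contain the proofs.

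## II. Background and Problem Formulation

One line of earlier work concerns what can be represented. Linear filters with a static nonlinear readout are universal for fading-memory operators [6], as are ESNs [7] and stacks of linear recurrences with layer-wise nonlinearities [8]. These results do not compare costs. With freely chosen weights, nonlinear recurrences can track states that linear state-space models cannot, under a standard complexity assumption [9]. Linear reservoirs without a nonlinear readout face further capacity restrictions [10].

A second line concerns the trade-off between memory and nonlinearity. It has been studied through a conserved total capacity [11] and through linearized dynamics [12]. Delayed parity is a classical probe of this trade-off near the edge of chaos [13].

A third line replaces a wide network by its kernel [14]–[16]. We borrow dual activations from [17], Fourier analysis of neural kernels on the cube from [18], and the branching-process reading of composed kernels from [19]. The closest comparison theorem is that of Bietti and Bach [20], who show that deep and shallow feedforward ReLU kernels have the same eigenvalue decay at fixed depth and dimension. Here the effective depth and dimension are unbounded and the activation may vary. We know of no earlier quantitative comparison of linear and nonlinear recurrence that is uniform over hyperparameters.

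We now define the two families. The inputs $u_t$ are independent and uniform on $\{-1,1\}$, and $U_t=(u_{t-1},u_{t-2},\dots)$ is the history at time $t$. The ESN is

$$x_{t+1}=\varphi(W_rx_t+W_{\rm in}u_t+b).\tag{1}$$

A *linear layer* with context length $L$ maps a signal $z^{\rm in}_t\in\mathbb R^{d_{\rm in}}$ to the features

$$z_t=\psi\Big(b+\sum_{j<L}W_r^{\,j}W_{\rm in}z^{\rm in}_{t-j}\Big).\tag{2}$$

In both models the entries of $W_r\in\mathbb R^{n\times n}$, $W_{\rm in}$ and $b$ are independent centered Gaussians with variances $\sigma_r^2/n$, $\sigma_{\rm in}^2/d_{\rm in}$ and $\sigma_b^2$, where $\sigma_{\rm in}>0$. The maps $\varphi$ and $\psi$ are measurable, grow at most polynomially, and act coordinate-wise. In (2) we take $\sigma_r\le1$, and we allow $L=\infty$ when $\sigma_r<1$.

A first layer has $z_t^{\rm in}=u_{t-1}$. This is the model of [1] with leakage rate $\alpha=1$ and an optional bias. A second layer has independent weights and reads the features of the first, as in deep reservoirs [21]. Features are rescaled to have limiting mean square one before they are read.

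## III. Kernel Comparison for Temporal Model Selection

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $0^0=1$.

### A. Large-width kernels and readout cost

Let $f$ be $\varphi$ or $\psi$, and let $Z,Z'$ be standard Gaussians with correlation $x$. For $q>0$, put

$$V(q)=\mathbb Ef(\sqrt qZ)^2,\qquad h(x)=\frac{\mathbb E[f(\sqrt qZ)f(\sqrt qZ')]}{V(q)}=\sum_{i\ge0}h_ix^i .$$

We assume $V(q)>0$. The $h_i$ form a probability distribution [17]. If $f$ has bounded derivatives, Gaussian integration by parts gives

$$h^{(i)}(0)=\frac{q^i(\mathbb Ef^{(i)}(\sqrt qZ))^2}{V(q)},\qquad h^{(i)}(1)=\frac{q^i\,\mathbb Ef^{(i)}(\sqrt qZ)^2}{V(q)}.\tag{3}$$

We use the following theorem of Yang [16]. Take a fixed finite computation built from such coordinate-wise maps and independent Gaussian matrices, which may be reused but not transposed. As $n\to\infty$, its normalized inner products converge almost surely. The limits are obtained by treating the products with each matrix as jointly Gaussian, independently across matrices, with covariance equal to the squared gain times the limiting inner product of the arguments.

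For (1), fix any solution of $q=\sigma_{\rm in}^2+\sigma_b^2+\sigma_r^2V(q)$ and draw $x_0$ with independent $\mathcal N(0,V(q))$ entries. Put

$$a=\sigma_{\rm in}^2/q,\qquad a_0=\sigma_b^2/q,\qquad a_1=\sigma_r^2V(q)/q .$$

Consider two distinct times with histories $v=(v_j)_{j\ge0}$ and $v'$, let $\ell$ be the earlier time, and write $\omega_j=v_jv'_j$. The limiting overlap of the two states is $K^{(\ell)}(v,v')=\rho_0$, where

$$\rho_j=h(a\omega_j+a_0+a_1\rho_{j+1}),\qquad \rho_\ell=0.\tag{4}$$

The *ESN kernel* is the washed-out limit $K=\lim_\ell K^{(\ell)}$, which exists by Proposition 1. In the chaotic phase $K(v,v)<1$. The missing variance appears only on the diagonal of the Gram matrix, where it acts as extra ridge.

A linear layer whose input has kernel $K_{\rm in}$ has kernel

$$h\Big(w_b+\sum_{j<L}w_jK_{\rm in}(v^{(j)},v'^{(j)})\Big),\qquad w_j=\frac{\sigma_{\rm in}^2\sigma_r^{2j}}q,\quad w_b=\frac{\sigma_b^2}q.\tag{5}$$

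Here $v^{(j)}=(v_j,v_{j+1},\dots)$, and $q$ makes the weights sum to one. For a first layer $K_{\rm in}(v,v')=v_0v_0'$, and (5) is the kernel of [1].

The *canonical layer* of context $L\ge2$ has $\psi=\tanh$, $\sigma_r^2=1-1/L$, $\sigma_b^2=1/2$, and $\sigma_{\rm in}$ chosen so that $q=1$. We write $K_L$ for the kernel of one canonical layer and $K_{L_1,L_2}$ for that of two, with the first layer listed first.

For a finite set $S$ of lags, let $\chi_S(v)=\prod_{j\in S}v_j$. Each kernel above has the form $\sum_S\kappa_S\chi_S(v)\chi_S(v')$ with $\kappa_S\ge0$ and $\sum_S\kappa_S\le1$. The *cost* of $g=\sum_Sg_S\chi_S$ is its squared reproducing-kernel norm

$$\|g\|_K^2=\sum_Sg_S^2/\kappa_S .$$

This is the least squared norm of a readout that computes $g$. We write $\|g\|_2$ for the $L^2$ norm under the input law. The eigenvalues $\kappa_S$ are denoted by $\nu_S$ for ESNs and by $\mu_S$ for linear layers.

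### B. The time scale of an ESN

Consider a population of particles on levels $0,1,\dots$. Each particle independently becomes a *leaf* or produces particles on the next level. The *parity set* of a finite tree is the set of levels with an odd number of leaves.

**Proposition 1 (Normal form).** *The kernels $K^{(\ell)}$ converge uniformly. There are $p\in(0,1]$ and probabilities $(\pi_i)_{i\ge1}$ with*

$$p+\sum_{i\ge1}\pi_i=1,\qquad \pi_1\ge1-2p,$$

*such that the following holds. Let each particle become a leaf with probability $p$ and have $i$ children with probability $\pi_i$. The resulting tree is almost surely finite. Moreover, $\nu_S$ is the probability that its parity set is $S$, averaged over a sub-probability law for the initial population.*

We call $M=\lceil1/p\rceil$ the *lifetime* of the ESN. If $\varphi$ is 1-Lipschitz and $\sigma_r<1$, then $M\le\lceil2/(1-\sigma_r^2)\rceil$.

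**Theorem 1 (Memory–nonlinearity trade-off).** *Let an ESN have lifetime $M$, let $\gamma\ge2$, and let $S\neq\emptyset$ satisfy $\nu_S\ge e^{-\gamma}$. Put $s_i=|S\cap[iM,(i+1)M)|$. Then*

$$\text{(a) } |S|\le\frac{\gamma}{\ln2}+1,\qquad \text{(b) }\max S<4M\gamma,\qquad \text{(c) }\sum_is_i\ln\frac M{s_i}\le C\gamma .$$

*Interpretation and proof idea.* A feature can reach far back only if particles live long. It can combine many nearby lags only if the population is large there. A large population of long-lived particles scatters leaves over the next $M$ levels, so it is unlikely to produce any one prescribed pattern. Inequality (c) is the resulting restriction on clustering.

### C. Simulation by linear layers

**Theorem 2 (Simulation).** *Let $K$ be an ESN kernel with lifetime $M$. Let $B\ge1$, $0<\varepsilon\le1/e$ and $\gamma=\ln(B/\varepsilon^2)$. There are powers of two $L,L_1,L_2\le e^{C\gamma}$, depending only on $K$ and $\gamma$, with the following property. For every $g$ with $\|g\|_K^2\le B$ there is $\tilde g$ with $\|g-\tilde g\|_2\le\varepsilon$ and*

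$$\|\tilde g\|^2_{K_{L_1,L_2}}\le(B/\varepsilon^2)^{C},\qquad \|\tilde g\|^2_{K_L}\le(B/\varepsilon^2)^{\log_2\min\{M,\gamma\}+C}.$$

*Interpretation and proof idea.* The first layer forms nonlinear features inside windows of about one lifetime. The second places these windows in time and multiplies them. Theorem 1 bounds the cost of both steps. A single layer must place each lag separately, which costs up to an extra factor $\gamma$ per lag.

For a fixed ESN, one layer already has polynomial overhead. The unbounded exponent arises only when the ESN is tuned to the task.

### D. Separations on delayed parity

Let $P_{k,d}=\chi_{\{k,\dots,k+d-1\}}$ be the parity of $d\ge1$ consecutive inputs at delay $k\ge1$.

**Theorem 3 (Separations).**

*(a) For every one-layer kernel (5), with any feature map and hyperparameters, $\|g-P_{k,d}\|_2\le1/2$ implies $\|g\|_K^2\ge\frac14\binom kd$.*

*(b) Let $d$ be odd and large. For $k=\lfloor d^2/\ln^5d\rfloor$, some bias-free tanh ESN in the ordered phase has $\|P_{k,d}\|_K^2\le2^de^{Cd/\ln d}$. For $k=d^2$, some bias-free tanh ESN with $\sigma_r<1$ has $\|P_{k,d}\|_K^2\le e^{Cd}$.*

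*(c) For every ESN kernel, $\|g-P_{k,d}\|_2\le1/2$ implies $\|g\|_K^2\ge c\,(k/d^2)^{cd}$. Some pair of canonical layers has $\|P_{k,d}\|^2_{K_{L_1,L_2}}\le k\,e^{Cd}$.*

Here "ordered" means $\sigma_r^2\,\mathbb E\varphi'(\sqrt qZ)^2<1$.

In the first case of (b), put $B=2^de^{Cd/\ln d}$. Then $\ln B=(1+O(1/\ln d))\,d\ln2$, while $\ln\binom kd\ge d(\ln d-O(\ln\ln d))$. Together with Theorem 2, this shows that the worst-case cost of replacing an ESN by one linear layer, at accuracy $1/e$, is

$$B^{\,\log_2\ln B\,+\,O(\ln\ln\ln B)} .$$

The second case of (b) shows that the gap is superpolynomial even at gains below one. Taking $k=2^d$ in (c) gives tasks of cost $B$ for two linear layers and cost $B^{\Omega(\ln B)}$ for every ESN.

### E. Zero-rollout selection on one trajectory

A *task of memory $\ell$* is a stationary sequence $y_t\in[-1,1]$ given by a fixed function of the previous $\ell$ inputs and the previous $\ell$ terms of an independent i.i.d. noise sequence. The test error of a predictor $g$ is $\mathcal R(g)=\mathbb E(y_t-g(U_t))^2$.

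Fix a ridge floor $\lambda_0>0$, as the grid of [1] does. Ridge regression on $T$ steps predicts with $K_{VT}(K_{TT}+\lambda I)^{-1}Y_T$, where $\lambda\ge\lambda_0$. The resulting predictor has cost at most $\|Y_T\|^2/\lambda\le T/\lambda_0$. However it is tuned, an ESN trained in this way therefore has error at least

$$\mathcal R_T^{\rm ESN}=\inf\{\mathcal R(g):\ \|g\|_K^2\le T/\lambda_0\text{ for some ESN kernel }K\}.$$

**Corollary 1 (Training length).** *Let $T$ be sufficiently large in terms of $\lambda_0$.*

*(a) Take any task of memory at most $T$. Fit ridge regression for $O(\ln^2T)$ fixed kernels $K_{L_1,L_2}$ on $T'=\lceil T^C\rceil$ consecutive steps, and clip predictions to $[-1,1]$. Select one on an independent validation run of length $T'$. Its expected error is at most $\mathcal R_T^{\rm ESN}+C/\ln T$. The bound persists when the selected layers are deployed with cyclic-shift recurrences at any width $n\ge T'^6$. The same holds for the kernels $K_L$ with $T'=\lceil T^{\log_2\ln T+C}\rceil$.*

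*(b) There is a task that a tanh ESN kernel learns to expected error $o(1)$ from $T$ steps, while every one-layer kernel needs $T^{(1-o(1))\log_2\ln T}$ steps to reach error $1/4$.*

*(c) There is a task that two canonical layers learn to expected error $o(1)$ from $T$ steps, while every ESN kernel needs $T^{c\ln T}$ steps to reach error $1/4$.*

The selection in (a) instantiates no reservoir, since the two-layer kernel is formula (5) applied twice.

## IV. Discussion

*Depth versus feedback.* Nonlinear feedback lets an ESN compute a feature and then store it, which one linear layer cannot do. However, the same lifetime governs both operations. Two linear layers have separate time scales for computing and storing. This is why they simulate every ESN and sometimes do much better.

*Consequences for the candidate grid.* Up to polynomial overhead, two dyadic context lengths replace the whole search over ESN activation, gain, input scale and bias.

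*Scope and extensions.* The results are asymptotic, and the constants are large and not optimized. They do not cover analog or correlated inputs, leaky ESNs, ESNs of fixed finite width, trained recurrent weights, or ridge parameters that vanish rapidly with $T$. Allowing leakage in the linear layers can only help in Theorem 2, but we do not know whether Theorem 3(a) survives it. That bound uses only (5) and the monotonicity of the $w_j$, so it also covers the non-leaky Haar-orthogonal and cyclic kernels of [1]. It does not apply to a delay line wired for a known task.

## V. Conclusion

For wide, non-leaky Gaussian reservoirs with independent uniform binary inputs, we have located the power of nonlinear recurrence. It exceeds that of one linear layer by a worst-case exponent of $(1+o(1))\log_2\ln B$. Two linear layers match it with polynomial overhead and exceed it superpolynomially on some tasks. Analog inputs and leakage are the main open cases.

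## Appendix A. Branching Structure of the ESN Kernel

We first expand (4) as a sum over trees and remove the branches that carry no input. We then prove an anti-concentration bound and apply it block by block.

### A. Proof of Proposition 1

Start with a number of particles distributed according to $(h_i)$. Each particle becomes a leaf with probability $a$, disappears with probability $a_0$, and otherwise has a number of children distributed according to $(h_i)$. We call this the *original tree*.

Expanding (4) shows that $K^{(\ell)}$ is the expectation of $\prod_{\rm leaves}\omega_{\rm level}$ on the event that no particle on level $\ell-1$ takes the third option. These events increase to the event that the tree is finite. The convergence is therefore uniform, and

$$\nu_S=\mathbb P(\text{the original tree is finite and has parity set }S).\tag{6}$$

We prune by the classical decomposition according to the fate of subtrees [22]. Let $G=a_0+a_1h$. Let $r_0$ be the probability that a particle's subtree is finite and leaf-free, and let $r_1$ be the probability that it is finite. Then $r_0=G(r_0)$, and $r_1$ is the least solution of $r=a+G(r)$ in $[0,1]$. Since $a+G(r)>r$ for $r<r_1$, we have $G'(r_1)\le1$.

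Call a particle *productive* if its subtree is finite and contains a leaf. This has probability $z=r_1-r_0\ge a>0$. Given the fates of a particle's children, their subtrees are independent. Hence, on finite trees, the productive particles form a branching process with

$$p=\frac az,\qquad \sum_{i\ge1}\pi_ix^i=\frac{G(r_0+zx)-G(r_0)}z .$$

Its initial population has generating function $h(r_0+zx)$, of total mass at most one. Pruning removes no leaf, so the parity set is unchanged.

Finally, $\sum_ii\pi_i=G'(r_1)\le1=p+\sum_i\pi_i$. Thus $\sum_{i\ge2}\pi_i\le\sum_i(i-1)\pi_i\le p$, which gives $\pi_1\ge1-2p$. ∎

If $\varphi$ is 1-Lipschitz, then $\pi_1\le G'(1)=\sigma_r^2\,\mathbb E\varphi'(\sqrt qZ)^2\le\sigma_r^2$. This gives the stated bound on $M$.

### B. Anti-concentration over one lifetime

We now work in the normal form. Let $Y_j$ be the population on level $j$. Note that $1\le pM\le2$.

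**Lemma 1.** *Suppose $Y_0\ge m$, where $0\le m\le M$. Then any prescribed pattern of leaf parities on levels $0,\dots,M-1$ has probability at most $3e^{-m/256}$.*

*Proof.* For $\omega\in\{-1,1\}^M$, let $\Phi(\omega)$ be the expected product of $\omega_{\rm level}$ over the leaves on these levels that descend from one particle. By independence and Fourier inversion, the probability in question is at most $\mathbb E_\omega|\Phi(\omega)|^m$, with $\omega$ uniform.

With probability $\beta_j=p\pi_1^j$, the particle's tree is a single chain ending in a leaf on level $j$. We have $\sum_{j<M}\beta_j\ge1/4$. For $p>1/2$ the first term suffices. Otherwise the sum is at least $(1-(1-2p)^M)/2\ge(1-e^{-2})/2$. Hence

$$|\Phi(\omega)|\le\tfrac34+\Big|\sum_{j<M}\beta_j\omega_j\Big| .$$

Since $\sum_j\beta_j^2\le p\le2/M$, Hoeffding's inequality shows that the last term exceeds $1/8$ with probability at most $2e^{-M/256}$. Therefore $\mathbb E|\Phi|^m\le(7/8)^m+2e^{-M/256}\le3e^{-m/256}$. ∎

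### C. Proof of Theorem 1

All probability bounds below hold for each initial population, and hence for $\nu_S$.

*Parts (a) and (b).* Given $Y_j=m\ge1$, the number $N$ of leaves on level $j$ is binomial with parameters $m$ and $p$. The tree continues exactly when $N<m$. We claim that

$$\mathbb P(N\text{ odd},\,N<m)\le\tfrac12,\qquad \mathbb P(N\text{ even},\,N<m)\le1-\min\{p,\tfrac12\}.$$

For $p\le1/2$ this follows from $\mathbb E(-1)^N=(1-2p)^m$. For $p>1/2$, the two probabilities are, in some order,

$$\frac{1-(2p-1)^m}2\qquad\text{and}\qquad\frac{1+(2p-1)^m}2-p^m,$$

and both are at most $1/2$.

The tree must continue through every level below $\max S$. Successive conditioning gives

$$\nu_S\le2^{1-|S|}\exp\big(-(\max S+1-|S|)\min\{p,\tfrac12\}\big).$$

This proves (a), and in particular $|S|\le2\gamma$. It also gives $\max S+1\le2\gamma+2M\gamma\le4M\gamma$, which is (b).

*Part (c).* Let $J=\lceil4\gamma\rceil$. The blocks $I_i=[iM,(i+1)M)$ with $0\le i<J$ cover $S$. For integers $0\le m_i\le M$, let $E_{\mathbf m}$ be the event that the parity set is $S$ and

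$$\min\Big\{M,\max_{j\in I_i}Y_j\Big\}=m_i\quad\text{for all }i<J .$$

We bound its probability in three ways.

First, suppose $m_i<M$. Each $j\in S\cap I_i$ requires a leaf among at most $m_i$ particles, which has conditional probability at most $pm_i\le2m_i/M$. If $m_i=M$, the same bound is trivial. Thus

$$\mathbb P(E_{\mathbf m})\le\prod_i(2m_i/M)^{s_i}.$$

Second, let $\tau_i$ be the first level in $I_i$ with population at least $m_i$. On $E_{\mathbf m}$ this level exists, and the parities on the $M$ levels starting at $\tau_i$ agree with $S$. These levels lie in $I_i\cup I_{i+1}$, so the windows for different even $i$ are disjoint. The Markov property at the stopping times $\tau_i$ and Lemma 1 give

$$\mathbb P(E_{\mathbf m})\le\prod_{i\text{ even}}3e^{-m_i/256}.$$

Third, the same bound holds with odd $i$.

Take the geometric mean of the three bounds and sum over $\mathbf m$. Since $m^se^{-m/512}\le(512s)^s$, we have $\sum_{m\ge0}(m^se^{-m/256})^{1/3}\le C(Cs)^{s/3}$. It follows that

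$$e^{-\gamma}\le\nu_S\le C^J\prod_i(Cs_i/M)^{s_i/3}.$$

Taking logarithms, with $J\le5\gamma$ and $\sum_is_i\le2\gamma$, proves (c). ∎

## Appendix B. Simulation by Linear Layers

### A. Eigenvalues of a canonical layer

**Lemma 2.** *For $f=\tanh$, $0<q\le1$ and odd $i$,*

$$i!\,h_i\ge i^i\exp\big(-4i-2\pi\sqrt{i/q}\big).$$

*Proof.* Differentiate the identity $\operatorname{sech}^2z=\int_0^\infty\frac{x\cos(xz)}{\sinh(\pi x/2)}\,dx$ a further $i-1$ times and take Gaussian expectations. This gives

$$|\mathbb E\tanh^{(i)}(\sqrt qZ)|=\int_0^\infty\frac{x^ie^{-qx^2/2}}{\sinh(\pi x/2)}\,dx .$$

Restricting to $[x_0,2x_0]$ with $x_0=\sqrt{i/q}\ge1$ bounds the integral below by $x_0^ie^{-2i-\pi x_0}$. Now use (3) and $V(q)\le1$. ∎

Let $h_\star$ be the function $h$ for $\tanh$ at $q=1$. Its coefficients are nonnegative, so $h_\star^{(s)}(1/2)\ge\frac12\,i!\,(h_\star)_i$, where $i$ is the odd member of $\{s,s+1\}$. Lemma 2 yields

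$$h_\star^{(s)}(1/2)\ge c\,(s/C)^s\qquad(s\ge0).\tag{7}$$

A canonical layer has $w_b=1/2$ and $w_j\ge1/(2eL)$ for $j<L$. Expand (5) in a Taylor series around $1/2$. All terms have nonnegative coefficients in the basis $(\chi_S)$, so discarding terms gives lower bounds. For $S\subset[0,L)$ with $|S|=s$, the eigenvalue of $K_L$ therefore satisfies

$$\mu_S\ge h_\star^{(s)}(1/2)\prod_{j\in S}w_j\ge c\Big(\frac s{CL}\Big)^s.\tag{8}$$

### B. Proof of Theorem 2

Let $\mathcal F=\{S:\nu_S\ge e^{-\gamma}\}$ and $\tilde g=\sum_{S\in\mathcal F}g_S\chi_S$. Then

$$\|g-\tilde g\|_2^2\le Be^{-\gamma}=\varepsilon^2,\qquad\|\tilde g\|_2^2\le B\le e^\gamma .$$

It suffices to bound the linear eigenvalues from below on $\mathcal F$.

The empty set has eigenvalue at least $h_\star(1/2)\ge c$ in both kernels. If $\mathcal F$ contains no other set, take all contexts equal to 2. Otherwise, Theorem 1(c) gives $\ln M\le C\gamma$, because its terms are nonnegative and some $s_i$ lies in $[1,2\gamma]$. The contexts chosen below are then at most $e^{C\gamma}$. Fix a nonempty $S\in\mathcal F$ and put $s=|S|$.

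*One layer.* Choose a power of two $L\in[4M\gamma,8M\gamma]$. By Theorem 1(b) and (8),

$$\ln(1/\mu_S)\le C+s\ln(CM\gamma/s).$$

We estimate the right side in two ways. Since $s\ln(C\gamma/s)\le C\gamma$, it is at most $s\ln M+C\gamma$. Since $s\ln(M/s)\le\sum_is_i\ln(M/s_i)\le C\gamma$, it is also at most $s\ln\gamma+C\gamma$. Theorem 1(a) now gives

$$\ln(1/\mu_S)\le\gamma\log_2\min\{M,\gamma\}+C\gamma .$$

*Two layers.* Choose powers of two $L_1\in[2M,4M]$ and $L_2\in[JM,2JM]$. Write $\mu_R$ for the eigenvalues of the first layer and $w_j$ for the weights of the second. Then

$$K_{L_1,L_2}=h_\star\Big(\frac12+\sum_{j<L_2}\sum_Rw_j\mu_R\,\chi_{R+j}(\omega)\Big).\tag{9}$$

Let $J'\le J$ be the number of blocks with $S_i=S\cap I_i\ne\emptyset$. For each such block, let $D_i$ be the set of nonnegative integers in $((i-1)M,iM]$. These sets are disjoint and have $M$ elements each, except that $D_0=\{0\}$. For $j\in D_i$ we have $S_i-j\subset[0,2M)$.

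In the Taylor term of order $J'$ in (9), select one summand $(j,R)=(j,S_i-j)$ with $j\in D_i$ for each nonempty block. Each selection contributes to $\chi_S$, and its $J'!$ orderings cancel the Taylor factorial. By (7) and (8), the eigenvalue of $K_{L_1,L_2}$ at $S$ is at least

$$h_\star^{(J')}(1/2)\prod_{i:\,s_i>0}\ \sum_{j\in D_i}w_j\mu_{S_i-j}\ \ge\ \frac cM\Big(\frac{J'}{CJ}\Big)^{J'}\prod_i\Big(\frac{s_i}{CM}\Big)^{s_i}.$$

We have $1/M\ge e^{-C\gamma}$ and $(J'/CJ)^{J'}\ge e^{-CJ}$. The last product is at least $e^{-C\gamma}$ by Theorem 1(a) and (c). The eigenvalue is thus at least $e^{-C\gamma}$. ∎

**Remark 1.** If $\varphi$ is odd and $\sigma_b=0$, every finite original tree has an odd number of leaves, so only sets of odd size occur. For these sets, (8) also holds without a bias, with $h_\star^{(s)}(0)$ in place of $h_\star^{(s)}(1/2)$. The one-layer bound then holds for the bias-free model of [1].

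## Appendix C. Delayed Parity

Put $S=\{k,\dots,k+d-1\}$. If $\|g-\chi_S\|_2\le1/2$, then $g_S\ge1/2$, so $\|g\|_K^2\ge1/(4\kappa_S)$. Also $\|\chi_S\|_K^2=1/\kappa_S$. Theorem 3 is therefore a statement about one eigenvalue.

### A. Proof of Theorem 3(a)

By (5), $\mu_R$ has the following description. Draw a number $i$ with probability $h_i$. Then make $i$ independent draws, choosing lag $j$ with probability $w_j$ and a dummy symbol with probability $w_b$. The lags drawn an odd number of times form the set $R$ with probability $\mu_R$.

Suppose $j'<j$, $j\in R$ and $j'\notin R$. Condition on all draws outside $\{j,j'\}$, and on the number $N$ of draws inside this pair, which must be odd. Each of these $N$ draws picks $j'$ with a probability $\beta\ge1/2$, since $w_{j'}\ge w_j$. Thus $j'$ is picked an odd number of times with probability $(1-(1-2\beta)^N)/2\ge1/2$. Replacing $j$ by $j'$ therefore does not decrease $\mu_R$.

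It follows that $\mu_R\ge\mu_S$ for every $d$-element set $R\subset[0,k)$. The eigenvalues sum to one, so $\binom kd\mu_S\le1$. ∎

### B. Proof of Theorem 3(b)

We use the original tree and (6), with $\varphi=\tanh$ and $a_0=0$. Any $q>0$ and $a\in(0,1)$ are realized by $\sigma_{\rm in}^2=aq$ and $\sigma_r^2=(1-a)q/V(q)$. Every particle that is not a leaf has an odd number of children.

As $q\to0$, we have $V(q)\sim q$. Formula (3), with $\tanh'''(0)=-2$ and $|\tanh''x|\le2|x|$, gives $h_3\ge cq^2$ and $h''(1)\le Cq^2$. Consequently,

$$cq^2\le h'(1)-1\le Cq^2,\qquad1-h_1\le Cq^2.\tag{10}$$

*First case.* Take $q^2=\ln^4d/d$ and define $a$ by

$$(1-a)h'(1)=1-d^{-2}.$$

The left side equals $\sigma_r^2\,\mathbb E\varphi'(\sqrt qZ)^2$, so the ESN is ordered. By (10), $a\asymp\ln^4d/d$. The number $X$ of children of a particle satisfies

$$\mathbb EX=1-d^{-2},\qquad\mathbb E(X-1)^2\le a+h''(1)\le Ca .$$

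Choose $m_0=3^r$ in $[d/\ln^2d,\,3d/\ln^2d)$. Again let $Y_j$ denote the population. We prescribe the tree in four stages.

1. Up to level $k-r$, it is a single chain. This has probability at least $e^{-Ca(k+1)}\ge e^{-Cd/\ln d}$.
2. For the next $r$ levels, every particle has three children, so $Y_k=m_0$. Since $(1-a)h_3\ge1/d$, this has probability at least $d^{-m_0}\ge e^{-3d/\ln d}$.
3. On each of the levels $k,\dots,k+d-1$, the number of leaves is odd, and the next population lies in $[m_0/2,2m_0]$.
4. All particles on level $k+d$ are leaves. Since $a\ge1/d$, this has probability at least $d^{-2m_0}\ge e^{-6d/\ln d}$.

The population changes parity at each of the $d$ steps of stage 3. Since $m_0$ and $d$ are odd, $Y_{k+d}$ is even, and the parity set is exactly $S$.

It remains to estimate stage 3. Suppose $Y_j=m\in[m_0/2,2m_0]$. Let $N$ be the number of leaves on level $j$, and let $\Delta=Y_{j+1}-m$. Since $am\asymp\ln^2d$, we have $(1-2a)^{m-1}\le d^{-2}$ for large $d$. Hence

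$$\mathbb P(N\text{ odd})\ge\frac{1-d^{-2}}2,\qquad|\mathbb E\Delta|=\frac m{d^2},\qquad|\mathbb E[\Delta(-1)^N]|\le m\,\mathbb E|X-1|\,(1-2a)^{m-1}\le\frac m{d^2}.$$

Using $\mathbf 1_{N\text{ odd}}=(1-(-1)^N)/2$, we obtain

$$|\mathbb E[\Delta\mid N\text{ odd}]|\le6m_0/d^2,\qquad\mathbb E[\Delta^2\mid N\text{ odd}]\le3\,\mathbb E\Delta^2\le C\ln^2d .$$

Consider the Markov chain whose transitions are conditioned on $N$ being odd, stopped when it leaves $[m_0/2,2m_0]$. Over $d$ steps its total drift is at most $6m_0/d$ in absolute value. Its martingale part has variance at most $Cd\ln^2d=o(m_0^2)$. By Doob's inequality, it stays in the interval with probability at least $1/2$.

Undoing the conditioning, stage 3 has probability at least $\frac12\big(\frac{1-d^{-2}}2\big)^d\ge2^{-d-2}$. Multiplying the four bounds gives $\nu_S\ge2^{-d}e^{-Cd/\ln d}$.

*Second case.* Take $q=1/d$ and $a=3/d$. From $\tanh^2x\ge x^2-\frac23x^4$ we get $V(q)\ge q-2q^2$, so $\sigma_r<1$.

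Let the tree be a single chain up to level $k-1=d^2-1$, where the particle has $d$ children. By (10) the chain has probability at least $e^{-Cd}$, and by Lemma 2 we have $h_d\ge e^{-11d}$. Assign the children to the levels of $S$ in any of $d!$ ways, and let each form a chain ending in a leaf on its assigned level. This has total probability at least

$$d!\,a^d\big((1-a)h_1\big)^{d^2}\ge e^{-Cd}.$$

Hence $\nu_S\ge e^{-Cd}$. ∎

### C. Proof of Theorem 3(c)

Assume $\nu_S>0$, and put $\gamma=\max\{2,\ln(1/\nu_S)\}$. Theorem 1(b) gives $M\ge k/(4\gamma)$. Since $s_i\le d$, Theorem 1(c) gives $d\ln(M/d)\le C\gamma$. Therefore

$$\ln(k/d^2)\le C\gamma/d+\ln(4\gamma/d)\le C\gamma/d .$$

Thus $1/\nu_S\ge e^{\gamma-2}\ge c\,(k/d^2)^{cd}$.

For the upper bound, choose powers of two $L_1\in(d,2d]$ and $L_2\in(k,2k]$. The linear Taylor term of (9) contributes $h_\star'(1/2)\,w_k\,\mu_{\{0,\dots,d-1\}}$ to the eigenvalue at $S$. By (7) and (8), this is at least $e^{-Cd}/k$. ∎

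## Appendix D. Learning from One Trajectory

The next lemma is a block version of the leave-one-out argument of Zhang [23].

**Lemma 3.** *Suppose that $K(v,v)\le1$, that $K$ depends on at most $\ell$ lags, and that the task has memory at most $\ell$. The ridge predictor $\hat g$ fitted on $T$ consecutive steps satisfies*

$$\mathbb E\mathcal R(\hat g)\le\Big(1+\frac{4\ell}\lambda\Big)^2\inf_g\Big\{\mathcal R(g)+\frac\lambda T\|g\|_K^2\Big\}.$$

*Proof.* Let $\eta_s=y_s-\hat g(U_s)$ and $K_s=K(U_s,\cdot)$. Let $\hat g_t$ be the fit without the training times in $N_t=\{s:|s-t|<\ell\}$. The normal equations give

$$\hat g-\hat g_t=\Big(\lambda+\sum_{s\notin N_t}K_s\otimes K_s\Big)^{-1}\sum_{s\in N_t}\eta_sK_s .$$

Hence

$$\|\hat g-\hat g_t\|_\infty\le\delta_t:=\frac{\sqrt{2\ell}}\lambda\Big(\sum_{s\in N_t}\eta_s^2\Big)^{1/2}.$$

The predictor $\hat g_t$ is independent of $y_t$ and of the last $\ell$ inputs before $t$. So $\mathbb E\mathcal R(\hat g_t)=\mathbb E(y_t-\hat g_t(U_t))^2$, and two triangle inequalities give

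$$\sqrt{\mathbb E\mathcal R(\hat g)}\le\sqrt{\mathbb E\eta_t^2}+2\sqrt{\mathbb E\delta_t^2}.$$

Take the root mean square over $t$ and use $\sum_t\delta_t^2\le(2\ell/\lambda)^2\sum_t\eta_t^2$. Finally, $\sum_t\eta_t^2\le\sum_t(y_t-g(U_t))^2+\lambda\|g\|_K^2$ for every $g$. ∎

We also use a consequence of the resolvent identity. Suppose that two positive semidefinite kernels are bounded by $C$ and differ entrywise by at most $\delta$ in $L^2$. For $\lambda\ge1$ and labels in $[-1,1]$, their ridge predictions from $T$ steps differ by at most $CT^2\delta$ in $L^2$.

**Proof of Corollary 1(a).** Put $\varepsilon=1/\ln T$ and $B=T/\lambda_0$, so that $\gamma=\ln T+O(\ln\ln T)$. Choose an ESN kernel and a predictor $g$ of cost at most $B$ with $\mathcal R(g)\le\mathcal R_T^{\rm ESN}+\varepsilon$. Since $\mathcal R_T^{\rm ESN}\le1$, the function $\tilde g$ of Theorem 2 has error at most $\mathcal R_T^{\rm ESN}+C\varepsilon$. Its cost $B'$ is at most $T^C$ for two layers and at most $T^{\log_2\ln T+C}$ for one.

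Use as candidates all dyadic contexts up to $e^{C\gamma}$. There are $O(\ln^2T)$ candidates, and the task and all candidate kernels depend on at most $\ell=\lceil T^C\rceil$ lags. Take $\lambda=\ell/\varepsilon$ and $T'\ge\ell\,(B'\varepsilon^{-2}+T)$, which the stated values of $T'$ allow. By Lemma 3, one candidate has expected error at most $\mathcal R_T^{\rm ESN}+C\varepsilon$. Clipping does not increase the error.

Given the training run, each validation score has variance at most $C\ell/T'\le C/T$. The expected maximal deviation over the candidates is therefore $O(\ln T/\sqrt T)$, and selection adds at most twice this amount.

For finite width, let $W_r$ be $\sigma_r$ times the cyclic shift. Condition on the input of a layer. The preactivations of each unit are then exactly Gaussian, with the covariance appearing in (5) and the empirical input kernel in place of $K_{\rm in}$. Units at cyclic distance at least $L$ are independent. Moreover, the Gaussian expectation of $\tanh\otimes\tanh$ is Lipschitz in the covariance, because $\tanh$ and its first two derivatives are bounded.

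Applying these facts to each layer, every entry of the top kernel is within $C\sqrt{\ell/n}$ of its limit in $L^2$. Predictions change by at most $CT'^2\sqrt{\ell/n}\le CT'^{-1/2}$. ∎

**Proof of Corollary 1(b).** Take the first ESN of Theorem 3(b) and the task $y_t=P_{k,d}(U_t)$. Let $d$ be the largest odd integer with $d^6\,2^de^{Cd/\ln d}\le T$, and put $\ell=d^4$.

The trees constructed in Appendix C end before level $\ell$, so the cost bound also holds for $K^{(\ell)}$. Lemma 3 with $\lambda=d^5$ gives expected error $O(1/d)$ for that kernel. Furthermore,

$$|K-K^{(\ell)}|\le\mathbb EY_\ell\le2(1-d^{-2})^\ell\le2e^{-d^2}.$$

Since $T=e^{O(d)}$, the error with $K$ is also $o(1)$.

By Theorem 3(a), a one-layer ridge predictor with error at most $1/4$ needs at least $\frac{\lambda_0}4\binom kd=T^{(1-o(1))\log_2\ln T}$ training steps. ∎

**Proof of Corollary 1(c).** Take $d=\lfloor c\ln T\rfloor$ with $c$ small, $k=2^d$, and $y_t=P_{k,d}(U_t)$. By Theorem 3(c) and its proof, the two-layer cost and the number $\ell$ of lags involved are both at most $T^{1/3}$. Lemma 3 with $\lambda=\ell\ln T$ gives expected error $o(1)$.

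By Theorem 3(c), an ESN ridge predictor with error at most $1/4$ needs at least $c\lambda_0(2^d/d^2)^{cd}\ge T^{c\ln T}$ training steps. ∎

## References

[1] S. Malacarne, A. Ceni, and C. Gallicchio, "Free-probability kernels for zero-rollout hyperparameter selection in reservoir computing," arXiv:2608.20998, 2026.

[2] H. Jaeger, "The 'echo state' approach to analysing and training recurrent neural networks," GMD Report 148, 2001.

[3] G. Lagomarsini, A. Ceni, and C. Gallicchio, "Benchmarking nonlinear readouts in linear reservoir networks," *ICANN*, 2025.

[4] M. Pinna, G. Lagomarsini, A. Ceni, and C. Gallicchio, "ParalESN: Enabling parallel information processing in reservoir computing," arXiv:2601.22296, 2026.

[5] A. Orvieto et al., "Resurrecting recurrent neural networks for long sequences," *ICML*, 2023.

[6] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, 1985.

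[7] L. Grigoryeva and J.-P. Ortega, "Echo state networks are universal," *Neural Networks*, vol. 108, 2018.

[8] S. Wang and B. Xue, "State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory," *NeurIPS*, 2023.

[9] W. Merrill, J. Petty, and A. Sabharwal, "The illusion of state in state-space models," *ICML*, 2024.

[10] J. Nokkala, F. Centrone, and F. Arzani, "A hidden bottleneck in classical and quantum linear reservoir computing," arXiv:2605.29071, 2026.

[11] J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar, "Information processing capacity of dynamical systems," *Sci. Rep.*, vol. 2, 2012.

[12] M. Inubushi and K. Yoshimura, "Reservoir computing beyond memory-nonlinearity trade-off," *Sci. Rep.*, vol. 7, 2017.

[13] N. Bertschinger and T. Natschläger, "Real-time computation at the edge of chaos in recurrent neural networks," *Neural Comput.*, vol. 16, 2004.

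[14] M. Hermans and B. Schrauwen, "Recurrent kernel machines: Computing with infinite echo state networks," *Neural Comput.*, vol. 24, 2012.

[15] J. Dong, R. Ohana, M. Rafayelyan, and F. Krzakala, "Reservoir computing meets recurrent kernels and structured transforms," *NeurIPS*, 2020.

[16] G. Yang, "Tensor programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes," *NeurIPS*, 2019.

[17] A. Daniely, R. Frostig, and Y. Singer, "Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity," *NeurIPS*, 2016.

[18] G. Yang and H. Salman, "A fine-grained spectral perspective on neural networks," arXiv:1907.10599, 2019.

[19] T. Liang and H. Tran-Bach, "Mehler's formula, branching process, and compositional kernels of deep neural networks," *J. Amer. Statist. Assoc.*, vol. 117, 2022.

[20] A. Bietti and F. Bach, "Deep equals shallow for ReLU networks in kernel regimes," *ICLR*, 2021.

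[21] C. Gallicchio, A. Micheli, and L. Pedrelli, "Deep reservoir computing: A critical experimental analysis," *Neurocomputing*, vol. 268, 2017.

[22] K. B. Athreya and P. E. Ney, *Branching Processes*. Springer, 1972.

[23] T. Zhang, "Leave-one-out bounds for kernel methods," *Neural Comput.*, vol. 15, 2003.
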